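\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp fourth-root generalization rate for graph convolutional networks with random node features}
\author{Claude}
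\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case generalization gap of norm-bounded graph convolutional networks (GCNs) with one hidden layer, when the nodes carry independent data and the risk averages over features as well as labels. For mean aggregation on $q$-regular graphs with $m\ge q$ labeled nodes, the Rademacher complexity is $O(m^{-1/2})$, but the gap is of order $\min\{qm^{-1/2},m^{-1/4},q^{-1/2}\}$. The bounds match up to absolute constants, and the lower bound also holds for the excess risk of every algorithm that outputs a norm-bounded GCN. The upper bound $m^{-1/4}$ holds on every graph, for every filter with bounded absolute row sums, regardless of degree, width and feature dimension. For weighted filters, its exponent cannot be improved even when the node data are i.i.d.
\end{abstract}

\section{Introduction}
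A graph convolutional network \citep{Kipf2017} predicts the label of a node from the features in a neighborhood of that node. When the training examples are independent graphs, standard learning theory applies \citep{Garg2020,Liao2021}. When they are nodes of one graph, the neighborhoods overlap, and the losses are dependent even if the node data are independent.

\citet{Lv2021} studied this problem for GCNs with one hidden layer and Euclidean norm constraints on the weights. For mean aggregation on a $q$-regular graph with $m$ labeled nodes, that paper bounds the empirical Rademacher complexity by $O(\sqrt{q/m})$, independently of width and dimension. It also gives a lower bound on this complexity and deduces a generalization bound. The risk there is defined as an expectation over features and labels, but the lemma that passes from complexity to generalization holds the features fixed. The paper names the dependence of each output on many features as the obstacle to a population analysis. We ask which rate is true when the features are random.

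Later work has not settled this question. Transductive analyses \citep{Esser2021,Martirosyan2026} also hold the features fixed. One can handle random features by coloring the dependency graph \citep{Janson2004,Usunier2005,Vasileiou2025}. Nodes at distance four can share a feature, so this argument gives $O(q^2/\sqrt m)$, which is vacuous for $q\ge m^{1/4}$. \citet{Chen2026} and \citet{Keriven2026} obtain guarantees from a single graph through covering numbers of networks of a given size. \citet{Maurer2019} bound uniform deviations of nonlinear statistics by Gaussian complexities. Their bound requires small mixed second differences, which a ReLU activation does not guarantee. We are not aware of an earlier bound for the class of \citet{Lv2021} with random features that is free of the degree, the width and the dimension, or of a matching lower bound.

{\bf Contributions.} We prove that the generalization gap is $O(m^{-1/4})$ on every graph when the filter has bounded absolute row sums. For mean aggregation on regular graphs, we find the worst-case gap up to absolute constants as a function of $q$ and $m$. It has three regimes, and is of order $m^{-1/4}$ throughout $m^{1/4}\le q\le m^{1/2}$. No algorithm that outputs a norm-bounded GCN has a smaller worst-case excess risk. Finally, we show that the exponent $1/4$ is optimal for weighted filters even with i.i.d.\ node data. Thus the factor $\sqrt q$ can be removed from the complexity bound of \citet{Lv2021}, but with random features even $\sqrt{q/m}$ is too small to bound the gap.

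Section 2 fixes the model and Section 3 states the results, which are proved in Section 4. Section 5 applies them to common filters, and Section 6 lists the remaining questions.

\section{Problem Formulation}
Let $\mathcal G$ be an undirected graph on $[n]$ with a self-loop at each node, adjacency matrix $\bA$ and degree matrix $\bD$. The neighborhood $N(v)$ includes $v$. Put $q=\max_v|N(v)|$, and call $\mathcal G$ $q$-regular if all neighborhoods have size $q$. A \emph{filter} is a symmetric matrix $\bG=(g_{ij})$ with $g_{ij}=0$ for $j\notin N(i)$. These are the only properties of the filter used in the upper bound of \citet{Lv2021}. We write $|\bG|$ for the entrywise absolute value and
\[
\kappa=\max_i\sum_j|g_{ij}|.
\]
Mean aggregation on a $q$-regular graph is $\bG=\bA/q$, with $\kappa=1$.

Node $j$ carries a feature $\bx_j\in\R^d$ and a label $y_j$. Labels are observed on a fixed set $\Omega$ of $m$ nodes. With $\bz_v=\sum_jg_{vj}\bx_j$, the output of the network at node $i$ is
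\begin{equation}\label{net}
f_i=\sigma\Big(\sum_vg_{iv}\,\phi(\bz_v)\Big),\qquad
\phi(\bz)=\sum_t w^{(2)}_t\sigma\big(\langle\bw^{(1)}_t,\bz\rangle\big).
\end{equation}
Let $\bW^{(1)}$ have columns $\bw_t^{(1)}$. The class $\cF_{D,R}$ consists of the networks of any finite width with $\|\bW^{(1)}\|_F\le R$ and $\|\bw^{(2)}\|_2\le D$.

For a loss $\ell$, the empirical risk and the risk are
\[
\cE_m(f)=\frac1m\sum_{i\in\Omega}\ell(y_i,f_i),\qquad \cE(f)=\E\,\cE_m(f).
\]
So $\cE(f)$ measures the performance of fixed weights on a fresh draw of all node data. We study the \emph{generalization gap}
\[
\Delta=\E\sup_{f\in\cF_{D,R}}\big(\cE(f)-\cE_m(f)\big).
\]
If $\hat f$ minimizes $\cE_m$ over $\cF_{D,R}$ to within $\varepsilon$, then
\begin{equation}\label{erm}
\E\,\cE(\hat f)-\inf_{f\in\cF_{D,R}}\cE(f)\le\Delta+\varepsilon .
\end{equation}
The empirical Rademacher complexity is
\[
\widehat{\mathcal R}(\cF_{D,R})=\frac1m\E_\epsilon\sup_{f\in\cF_{D,R}}\Big|\sum_{i\in\Omega}\epsilon_if_i\Big|,
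\]
where the $\epsilon_i$ are independent uniform signs and the features are held fixed.

\section{Main Results}
We use the following assumptions.
\begin{enumerate}[(1)]
\item The activation $\sigma$ is $L$-Lipschitz, and $\sigma(tz)=t\sigma(z)$ for $t\ge0$.
\item The features satisfy $\|\bx_j\|_2\le B$.
\item The loss $\ell(y,\cdot)$ is $\alpha_\ell$-Lipschitz, and each $\ell(y_i,0)$ is integrable.
\item The pairs $(\bx_j,y_j)$, $j\in[n]$, are independent.
\end{enumerate}
The laws in (4) may differ between nodes, as they do when features depend on a node's community. Fixed features with independent labels, and i.i.d.\ node data, are both special cases. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

Define the influence vector
\[
\ba=\frac1m\Big(|\bG|^2\one_\Omega+\one_\Omega\odot|\bG|^2\one\Big),
\]
where $\odot$ is the entrywise product. Its two terms measure the effect of a node's feature and of its label on $\cE_m$.

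\begin{thm}\label{upper}
Assume (1)--(4) and put $K=\alpha_\ell L^2BDR$. For every graph, filter and labeled set,
\begin{enumerate}[(a)]
\item $\Delta\le CK\sqrt{\|\ba\|_1\|\ba\|_2}\le 2CK\kappa^2m^{-1/4}$;
\item $\Delta\le CK\kappa^2q/\sqrt m$;
\item $\Delta\le 2K\kappa\max_v\big(\sum_jg_{vj}^2\big)^{1/2}+4K\kappa^2/\sqrt m$.
\end{enumerate}
\end{thm}

For mean aggregation with $q\le m$, the three parts give $\Delta\le CK\varrho(q,m)$, where
\[
\varrho(q,m)=\min\Big\{\frac q{\sqrt m},\ \frac1{m^{1/4}},\ \frac1{\sqrt q}\Big\}.
\]
For independent losses, a rate $m^{-1/4}$ typically comes from covering at a single scale, and chaining improves it. Here none of the three terms can be improved.

\begin{thm}\label{lower}
Let $\sigma$ be the ReLU, $\ell(y,t)=(1-yt)_+$ and $B=1$. For all integers $32\le q\le m$ there are a $q$-regular graph with $n\le11m$ nodes and a set $\Omega$ of size $m$ with the following property. Let $\bG=\bA/q+\zeta\bI$ with any $\zeta\ge0$, and let $\Lambda\ge1$. For every possibly randomized algorithm that outputs $\hat f\in\cF_{\Lambda,1}$, there is a law satisfying (2) and (4), in dimension $d\le m$, under which
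\[
\E\,\cE(\hat f)-\inf_{f\in\cF_{1,1}}\cE(f)\ge\frac c\Lambda\,\varrho(q,m).
\]
In particular, $\Delta\ge c\,\varrho(q,m)$ for $\cF_{1,1}$ under some such law.
\end{thm}

The construction has deterministic labels and at most one random bit per node, and the comparison network has two hidden units. Some restriction on the algorithm's output is needed, since a table indexed by the nodes could store the labels.

\begin{cor}\label{sharp}
Let $32\le q\le m$ and $\alpha_\ell=B=D=R=1$. For ReLU networks with mean aggregation, the supremum of $\Delta$ over $q$-regular graphs, labeled sets of size $m$, and losses and laws satisfying (2)--(4) lies between $c\,\varrho(q,m)$ and $C\varrho(q,m)$.
\end{cor}

For $\varepsilon\le cq^{-1/2}$, the number of labels needed to guarantee a gap of $\varepsilon$ is therefore of order $\min\{q^2\varepsilon^{-2},\varepsilon^{-4}\}$. The Rademacher complexity does not detect this, as the next lemma shows. The lemma is routine. \citet{Esser2021} give a similar row-sum bound under other weight norms.

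\begin{lem}\label{rad}
Under (1) and (2), $\widehat{\mathcal R}(\cF_{D,R})\le4L^2BDR\kappa^2/\sqrt m$.
\end{lem}

Theorem \ref{lower} uses feature laws that vary between nodes. With a weighted filter, this is not needed to force the exponent $1/4$.

\begin{thm}\label{iid}
Fix $d\ge3$. Let the features be i.i.d.\ uniform on the standard basis of $\R^d$, and let all labels equal $1$. Take the ReLU, the hinge loss and $D=R=1$. For every sufficiently large prime $p$, there are a graph with $q=p+3$, a nonnegative filter with $\kappa\le1$ and a labeled set of size $m=p^4$ such that
\[
\Delta\ge c_d\,m^{-\frac14-\frac1{d-1}},
\]
where $c_d>0$ depends only on $d$.
\end{thm}

In this example all labeled nodes have the same degree, and the bound in Theorem 3 of \citet{Lv2021} evaluates to $O(\sqrt{q/m})=O(m^{-3/8})$. For $d\ge10$ the gap is polynomially larger. This also holds with probability tending to one, since the supremum defining $\Delta$ fluctuates by $O(m^{-1/2})$ by McDiarmid's inequality. The hypothesis of fixed features in Lemma 1 of that paper therefore cannot be dropped, even for i.i.d.\ nodes.

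\section{Proofs}
We first record some standard facts. For Theorem \ref{upper}(a), we build a small net of networks from the data at a random set of nodes, apply concentration to the other nodes, and recurse on the nodes that were used. Parts (b) and (c) follow by other arguments. Both lower bounds use blocks of nodes whose outputs share a small random fluctuation. The network identifies the block and switches the output ReLU on or off there.

By homogeneity, assume $\alpha_\ell=L=B=D=R=1$. The functions $\phi$ in \eqref{net} then form the absolutely convex hull $\Phi$ of $\{\sigma(\langle\bw,\cdot\rangle):\|\bw\|_2\le1\}$. One inclusion is the Cauchy--Schwarz inequality, and the other follows by rescaling each unit so that $|w_t^{(2)}|=\|\bw_t^{(1)}\|_2$ \citep{Neyshabur2015}. Each $\phi\in\Phi$ is $1$-Lipschitz and positively homogeneous. Suprema may be taken over a countable dense subset of $\Phi$.

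The Rademacher and Gaussian contraction inequalities \citep{Ledoux1991} give
\begin{equation}\label{basic}
\E\sup_{\phi\in\Phi}\Big|\sum_{l=1}^s\epsilon_l\phi(\bu_l)\Big|\le2\Big(\sum_{l=1}^s\|\bu_l\|_2^2\Big)^{1/2}
\end{equation}
for independent uniform signs or standard Gaussians $\epsilon_l$.

Let $b_v=\sum_j|g_{vj}|$, so that $\|\bz_v\|_2\le b_v\le\kappa$. For each $i\in\Omega$ with $b_i>0$, draw a node $v_i$ that equals $v$ with probability $|g_{iv}|/b_i$. Then $\sum_vg_{iv}\phi(\bz_v)$ is the mean of $\operatorname{sign}(g_{iv_i})\phi(b_i\bz_{v_i})$. Jensen's inequality and \eqref{basic} give
\begin{equation}\label{radinner}
\E_\epsilon\sup_{\phi\in\Phi}\Big|\sum_{i\in\Omega}\epsilon_i\sum_vg_{iv}\phi(\bz_v)\Big|\le2\kappa^2\sqrt m .
\end{equation}
One more contraction proves Lemma \ref{rad}.

For the upper bounds we may assume $\ell(y,0)=0$, because subtracting $\ell(y,0)$ does not change $\Delta$. Write $F_\phi$ for the empirical risk obtained from \eqref{net} with a given function $\phi$, not necessarily in $\Phi$. With $\pi_v=m^{-1}\sum_{i\in\Omega}|g_{iv}|$,
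\begin{equation}\label{lip}
|F_\phi-F_{\phi'}|\le\sum_v\pi_v|\phi-\phi'|(\bz_v).
\end{equation}

\medskip
{\bf Proof of the degree-free upper bound}

\begin{proof}[Proof of Theorem \ref{upper}(a)]
Write $a_j=a_j'+a_j''$, where
\[
a_j'=\sum_v\pi_v|g_{vj}|,\qquad a_j''=\frac{1_{\{j\in\Omega\}}}m\sum_v|g_{jv}|b_v .
\]
Each of these sums over $j$ to $M=\sum_v\pi_vb_v\le\kappa^2$, and each is at most $\kappa^2/m$. Hence $\|\ba\|_1=2M\le2\kappa^2$ and $\|\ba\|_2\le2\kappa^2/\sqrt m$, which gives the second inequality in (a). For $\phi\in\Phi$, changing $\bx_j$ changes $F_\phi$ by at most $2a_j'$, and changing $y_j$ changes it by at most $2a_j''$.

For $U\subseteq[n]$, put $a(U)=(\sum_{j\in U}a_j^2)^{1/2}$. Let $\Delta(U)$ be the supremum of the gap over all admissible laws under which the data outside $U$ are deterministic. It is finite, and it vanishes if $a(U)=0$. Fix $U$ with $a(U)>0$ and one such law. Set
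\[
s=\lceil M/a(U)\rceil\le 3M/a(U),
\]
where we used $a(U)\le2M$.

\emph{Step 1: the nodes to reveal.} Independently of the data, draw $v_1,\dots,v_s$ i.i.d.\ from the distribution $p_v=\pi_vb_v/M$. Only nodes with $p_v>0$ are considered below. Call $j$ \emph{heavy for} $v$ if
\[
\frac{|g_{vj}|}{b_v}>\frac{16\,s\,a_j'}{M}.
\]
Let $U'$ be the set of $j\in U$ that are heavy for at least one $v_l$. Since
\begin{equation}\label{mean}
\sum_vp_v\frac{|g_{vj}|}{b_v}=\frac{a_j'}M,
\end{equation}
Markov's inequality and a union bound give $\PP(j\in U')\le1/16$. Therefore
\begin{equation}\label{shrink}
\E\sqrt{a(U')}\le\big(\E\,a(U')^2\big)^{1/4}\le\tfrac12\sqrt{a(U)}.
\end{equation}
Let $\cA$ be the $\sigma$-field generated by $v_1,\dots,v_s$ and the data on $U'$.

Put $\bu_v=\bz_v/b_v$. Obtain $\tilde\bu_v$ from $\bu_v$ by replacing $\bx_j$ with $\E\bx_j$ whenever $j$ is not heavy for $v$. Both vectors have norm at most one, and each $\tilde\bu_{v_l}$ is $\cA$-measurable. Independence, the definition of heavy nodes and \eqref{mean} give
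\begin{equation}\label{light}
\sum_vp_v\E\|\bu_v-\tilde\bu_v\|_2^2
\le\sum_vp_v\sum_{j\in U}\frac{|g_{vj}|}{b_v}\cdot\frac{16sa_j'}M
\le\frac{16s\,a(U)^2}{M^2}.
\end{equation}

\emph{Step 2: a net that depends only on the revealed data.} By \eqref{basic}, the set $\{(\phi(\tilde\bu_{v_l}))_{l\le s}:\phi\in\Phi\}\subset\R^s$ has Gaussian width at most $2\sqrt s$. By Sudakov's minoration, it has a Euclidean $1$-net of size at most $e^{Cs}$. So there are an $\cA$-measurable set $\mathcal N\subset\Phi$ with $\log|\mathcal N|\le Cs$ and an $\cA$-measurable map $\phi\mapsto\phi^\circ\in\mathcal N$ such that
\[
\frac1s\sum_{l}|\phi-\phi^\circ|(\tilde\bu_{v_l})\le s^{-1/2}\qquad(\phi\in\Phi).
\]
To pass from the sample to all nodes, define
\[
T=\sup_{\phi,\phi'\in\Phi}\Big[\sum_vp_v|\phi-\phi'|(\bu_v)-\frac1s\sum_l|\phi-\phi'|(\tilde\bu_{v_l})\Big].
\]
Replacing $\tilde\bu_{v_l}$ by $\bu_{v_l}$ changes $T$ by at most $\frac2s\sum_l\|\bu_{v_l}-\tilde\bu_{v_l}\|_2$. After this replacement, and conditionally on the data, $T$ is the supremum of an empirical process in the i.i.d.\ variables $v_l$. Symmetrization, contraction, \eqref{basic} and \eqref{light} yield
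\[
\E T\le\frac8{\sqrt s}+\frac{8\sqrt s\,a(U)}M .
\]
By \eqref{lip} and homogeneity, for all $\phi\in\Phi$ simultaneously,
\[
|F_\phi-F_{\phi^\circ}|\le M(s^{-1/2}+T),\qquad
\big|\E[F_\phi-F_{\phi^\circ}\mid\cA]\big|\le M\big(s^{-1/2}+\E[T\mid\cA]\big).
\]
Given $\cA$, the net is fixed and the data on $U\setminus U'$ are independent. By McDiarmid's inequality, each $F_\phi$ with $\phi\in\mathcal N$ is conditionally subgaussian about its mean, with variance proxy $a(U)^2$. The expected largest deviation over $\mathcal N$ is thus at most $a(U)\sqrt{2\log|\mathcal N|}$. Combining these estimates,
\begin{equation}\label{stage}
\E\sup_{\phi\in\Phi}\big(\E[F_\phi\mid\cA]-F_\phi\big)
\le C\Big(\frac M{\sqrt s}+\sqrt s\,a(U)\Big)\le C_0\sqrt{M a(U)}.
\end{equation}

\emph{Step 3: recursion.} Fix $v_1,\dots,v_s$. Let $\E'$ and $\E''$ integrate the data on $U'$ and on $U\setminus U'$, respectively. Then
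\[
\E'\sup_\phi\big(\E'\E''F_\phi-\E''F_\phi\big)\le\E''\E'\sup_\phi\big(\E'F_\phi-F_\phi\big)\le\Delta(U').
\]
The distribution of $U'$ does not depend on the law of the data. Adding \eqref{stage} and taking the supremum over laws gives
\[
\Delta(U)\le C_0\sqrt{Ma(U)}+\E\,\Delta(U').
\]
Let $C_*$ be the maximum of $\Delta(U)/\sqrt{Ma(U)}$ over the finitely many $U$ with $a(U)>0$. By \eqref{shrink}, $C_*\le C_0+C_*/2$. Hence $C_*\le2C_0$, and $U=[n]$ gives the result.
\end{proof}

{\bf Proof of the degree-dependent upper bounds}

\medskip
For a metric space $(S,\mathsf d)$, let $\gamma_\alpha(S,\mathsf d)=\inf\sup_{t\in S}\sum_{l\ge0}2^{l/\alpha}\mathsf d(t,S_l)$, where the infimum is over subsets with $|S_0|=1$ and $|S_l|\le2^{2^l}$. We use three known results.
\begin{enumerate}[(i)]
\item \citep{Finner1992}. Let $Y_i\ge0$ be functions of independent variables, each of which enters at most $\nu$ of the $Y_i$. Then $\E\prod_iY_i\le\prod_i(\E Y_i^\nu)^{1/\nu}$.
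\item \citep[Theorem 4.5.13]{Talagrand2021}. Suppose a centered process on $S$ satisfies
\[
\PP(|X_t-X_{t'}|\ge u)\le2\exp\big(-\min\{u^2/\mathsf d_2(t,t')^2,\ u/\mathsf d_1(t,t')\}\big)
\]
for all $u>0$. Then $\E\sup_{t,t'}|X_t-X_{t'}|\le C(\gamma_2(S,\mathsf d_2)+\gamma_1(S,\mathsf d_1))$.
\item (\citealp[Theorem 6.8.3]{Talagrand2021}; see also \citealp{Bednorz2022}.) Let $Z_1,\dots,Z_s$ be i.i.d.\ with law $\mu$, let $\mathcal H\subset L_2(\mu)$ be a countable class of centered functions, and put $V=\E\sup_{\psi\in\mathcal H}|\sum_l\psi(Z_l)|$. Then $\mathcal H\subset\mathcal H_1+\mathcal H_2$, where $0\in\mathcal H_1$ and
\[
\sqrt s\,\gamma_2(\mathcal H_1,L_2(\mu))+\gamma_1(\mathcal H_1,L_\infty(\mu))+\E\sup_{\psi\in\mathcal H_2}\sum_l|\psi(Z_l)|\le CV .
\]
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{upper}(b)]
Rescale so that $\kappa=1$. Since $\Delta\le2$, we may assume $m\ge2q^2$. Put $s=\lfloor m/(2q^2)\rfloor$. We have $\pi_v\le1/m$ and $\sum_v\pi_v\le1$. Give the missing mass to an extra index $0$, with $\bz_0=0$ and $N(0)=\emptyset$. Let $\mu$ be the mixture of the laws of the $\bz_v$ with weights $\pi_v$.

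Apply (iii) to $\{\phi-\int\phi\,d\mu:\phi\in\Phi\}$, for which $V\le4\sqrt s$ by symmetrization and \eqref{basic}. Adding the constants in $[-1,1]$ to $\mathcal H_1$ changes each $\gamma_\alpha$ to at most $C(\gamma_\alpha+1)$. We obtain $\Phi\subset\Phi_1+\Phi_2$, with $0\in\Phi_1$ and
\begin{equation}\label{decomp}
\gamma_2(\Phi_1,L_2)\le C,\quad\gamma_1(\Phi_1,L_\infty)\le C\sqrt s,\quad
\E\sup_{\psi\in\Phi_2}\sum_{l\le s}|\psi(Z_l)|\le C\sqrt s .
\end{equation}

Take $\phi,\phi'\in\Phi_1$ at distances $d_2$ in $L_2(\mu)$ and $d_\infty$ in $L_\infty(\mu)$. Let $h_i$ be the difference of their losses at $i\in\Omega$. Then $|h_i|\le d_\infty$ and $\sum_i\E h_i^2\le md_2^2$, and each node enters at most $q^2$ of the $h_i$. By (i) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\Big(t\sum_i(h_i-\E h_i)\Big)\le\exp(t^2q^2md_2^2)\qquad\text{if }2|t|q^2d_\infty\le1 .
\]
The process $X_\phi=F_\phi-\E F_\phi$ therefore satisfies
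\[
\PP(|X_\phi-X_{\phi'}|\ge u)\le2\exp\Big(-\frac m{4q^2}\min\Big\{\frac{u^2}{d_2^2},\frac u{d_\infty}\Big\}\Big).
\]
Since $X_0=0$, (ii) and \eqref{decomp} give $\E\sup_{\phi\in\Phi_1}|X_\phi|\le C/\sqrt s$.

By \eqref{lip}, it remains to bound $\E\sup_{\psi\in\Phi_2}\sum_v\pi_v|\psi(\bz_v)|$. Draw $v_1,\dots,v_s$ i.i.d.\ from $\pi$. Call $l$ \emph{isolated} if $N(v_l)$ is disjoint from $N(v_{l'})$ for all $l'\ne l$. Given $v_l$, this fails with probability at most $sq^2/m\le1/2$. So for fixed data and every $\psi$,
\[
\sum_v\pi_v|\psi(\bz_v)|\le\frac2s\,\E_{v_1,\dots,v_s}\sum_{l\text{ isolated}}|\psi(\bz_{v_l})| .
\]
Given the sampled nodes, the vectors $\bz_{v_l}$ with $l$ isolated are independent. For each other $l$, add a term with a fresh independent copy of $\bz_{v_l}$. This only increases the sum, and the resulting $s$ vectors are unconditionally i.i.d.\ with law $\mu$. By Jensen's inequality and \eqref{decomp}, the required expectation is at most $C/\sqrt s$. Finally, $s\ge m/(4q^2)$.
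\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(c)]
Let $\bar F_\phi$ be $F_\phi$ with every $\bz_v$ replaced by its mean. Then
\[
\E\sup_{\phi\in\Phi}|F_\phi-\bar F_\phi|\le\sum_v\pi_v\E\|\bz_v-\E\bz_v\|_2\le\kappa\max_v\Big(\sum_jg_{vj}^2\Big)^{1/2}.
\]
The gaps of $F$ and $\bar F$ differ by at most twice this amount. The summands of $\bar F_\phi$ are independent, so symmetrization, contraction and \eqref{radinner} bound its gap by $4\kappa^2/\sqrt m$.
\end{proof}

{\bf Proof of the lower bound on regular graphs}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The graph.} Put
\[
h=\max\big\{1,\lfloor\min\{q/4,\sqrt m/q\}\rfloor\big\},\qquad r=\Big\lfloor\frac q{4h-1}\Big\rfloor,\qquad k=h^2r .
\]
Then $4\le q/8\le hr\le q/3$. It follows that $4h\le k\le m/3$ and $hq/8\le k\le hq/3$.

A \emph{block} consists of two copies of $[2h]\times[2h]\times[r]$. Within each copy, join nodes that agree in the first or the second coordinate. This gives each node $(4h-1)r$ neighbors, including itself. Splitting the first two coordinates at $h$ divides each copy into four quadrants of size $k$. Join each quadrant to the same quadrant of the other copy by a regular bipartite graph of degree $q-(4h-1)r$. This degree is less than $4h\le k$, so such a graph exists. The block is now $q$-regular.

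In the first copy, let $I$ be the quadrant where both coordinates are at most $h$, and let $S$ be the opposite quadrant. Any $i\in I$ and $j\in S$ are nonadjacent and have exactly $2r$ common neighbors. Hence, for every $\zeta\ge0$,
\begin{equation}\label{twostep}
(\bG^2)_{ij}=\frac{2r}{q^2}=\frac\rho k,\qquad \rho=2\Big(\frac{hr}q\Big)^2\in\Big[\frac1{32},\frac29\Big].
\end{equation}

Let $J=\lfloor m/(2k)\rfloor$, so that $m/4\le kJ\le m/2$. Take disjoint blocks indexed by $(t,y)\in[J]\times\{\pm1\}$. In block $(t,y)$, put the nodes of $I$ in $\Omega$ and give them label $y$. Place the remaining $m-2kJ<2k$ labeled nodes in one more block, with label $1$. Then $n=8k(2J+1)\le11m$.

\emph{The laws.} Let $\be_0,\dots,\be_J$ be orthonormal, and put
\[
\eta=\min\{1,\sqrt{k/J}\},\qquad\beta=\frac1{160\Lambda},\qquad\delta=\frac{\rho\eta}{\sqrt{2k}}.
\]
Given $\theta\in\{\pm1\}^J$, a node $j\in S$ in block $(t,y)$ has feature
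\[
\bx_j=(\be_t+\eta\xi_j\be_0)/\sqrt2,
\]
where the $\xi_j$ are independent signs with mean $y\theta_t\beta/\sqrt k$. All other features are zero. We follow Assouad's method \citep{Tsybakov2009} and draw $\theta$ uniformly.

For a network $f$, let $\Psi_t(\xi)$ be its average output over $I$ in block $(t,y)$, as a function of the $k$ signs in that block. This function does not depend on $y$. Let $\E_b$ be expectation over independent signs with mean $b/\sqrt k$, and put $\Gamma_t(f)=\E_\beta\Psi_t-\E_{-\beta}\Psi_t$. Since $\ell(y,u)\ge1-yu$,
\begin{equation}\label{risk}
\cE(f)\ge1-\frac km\sum_{t=1}^J\theta_t\Gamma_t(f),
\end{equation}
with equality if all outputs on $\Omega$ lie in $[0,1]$.

\emph{The algorithm.} By \eqref{twostep}, for $f\in\cF_{\Lambda,1}$, flipping one sign changes $\Psi_t$ by at most $\sqrt2\Lambda\rho\eta/k$. The laws defining $\E_\beta$ and $\E_{-\beta}$ can be coupled to differ in $\beta\sqrt k$ signs on average. Thus $|\Gamma_t(f)|\le2\Lambda\delta\beta$.

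Changing $\theta_t$ affects $2k$ signs. The relative entropy between signs with means $u$ and $-u$ is $u\log\frac{1+u}{1-u}\le4u^2$ for $0\le u\le1/2$. The two laws of the data therefore have relative entropy at most $8\beta^2$, and total variation distance at most $2\beta$ by Pinsker's inequality. Consequently,
\begin{equation}\label{alg}
\E\big[\theta_t\Gamma_t(\hat f)\big]\le4\Lambda\delta\beta^2=\delta\beta/40 .
\end{equation}

\emph{The comparison network.} Let
\[
\bw=\frac15\Big(\be_0+\frac{4\eta}{\sqrt k}\sum_t\theta_t\be_t\Big),\qquad
\phi(\bz)=\frac{\sigma(\langle\bw,\bz\rangle)-\sigma(-\langle\bw,\bz\rangle)}2=\frac{\langle\bw,\bz\rangle}2 .
\]
Since $\|\bw\|_2^2\le17/25$, this defines a network $f^\theta\in\cF_{1,1}$. By \eqref{twostep}, its output on $I$ in block $(t,y)$ is
\[
\frac\delta{10}\,\sigma(Z+4\theta_t)\in[0,1],\qquad Z=\frac1{\sqrt k}\sum_{j\in S}\xi_j .
\]
Put $H(u)=\E_\beta\sigma(Z+u)-\E_{-\beta}\sigma(Z+u)$. The symmetry $Z\mapsto-Z$ and the identity $\sigma(x)-\sigma(-x)=x$ give $H(4)+H(-4)=2\beta$.

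Let $Z^{j\pm}$ be $Z$ with $\xi_j$ set to $\pm1$. Since $k\ge4$, we have $Z^{j+}\le Z+1$. For $|b|\le\beta$,
\[
\frac d{db}\E_b\,\sigma(Z-4)
=\frac1{2\sqrt k}\sum_j\E_b\big[\sigma(Z^{j+}-4)-\sigma(Z^{j-}-4)\big]
\le\PP_b(Z>3)\le\frac14 .
\]
The last step is Chebyshev's inequality, as $Z$ has mean $b$ and variance at most one. Hence $H(-4)\le\beta/2$, and
\begin{equation}\label{oracle}
\E\big[\theta_t\Gamma_t(f^\theta)\big]=\frac\delta{20}\big(H(4)-H(-4)\big)\ge\delta\beta/20 .
\end{equation}

By \eqref{risk}--\eqref{oracle}, for at least one $\theta$,
\[
\E\,\cE(\hat f)-\cE(f^\theta)\ge\frac{kJ}m\cdot\frac{\delta\beta}{40}\ge\frac c\Lambda\min\Big\{\frac1{\sqrt k},\sqrt{\frac km}\Big\}.
\]
The number $k$ is of order $q^2$ if $q\le m^{1/4}$, of order $\sqrt m$ if $m^{1/4}\le q\le\sqrt m$, and of order $q$ if $q\ge\sqrt m$. In each case the minimum is of order $\varrho(q,m)$. The statement about $\Delta$ follows from \eqref{erm}.
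\end{proof}

{\bf Proof of the lower bound for i.i.d.\ nodes}

\medskip
The features can no longer identify the block, so we encode the block in the edge weights. To read this code we use the Fourier representation of networks due to \citet{Barron1993}, in the ReLU form of \citet{Klusowski2018}.

\begin{proof}[Proof of Theorem \ref{iid}]
Constants in this proof depend on $d$. Let $\Sigma$ be the probability simplex in $\R^d$. Identify its affine hull isometrically with $\R^{d-1}$, with the center of $\Sigma$ at the origin. For a smooth compactly supported real function $\chi$ on this space, put
\[
\|\chi\|_*=\int|\hat\chi(\omega)|(1+\|\omega\|_2)^2\,d\omega,\qquad
\phi_\chi(t\bu)=t\chi(\bu)\quad(\bu\in\Sigma,\ 0\le t\le1).
\]
Then $\phi_\chi$ is a uniform limit of members of $C\|\chi\|_*\Phi$. To see this, let $x=\langle\omega,\bu\rangle$ and $W=\|\omega\|_2$, so that $|x|\le W$. Taylor's formula gives
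\[
\cos(x+\vartheta)=\cos(\vartheta-W)-\sin(\vartheta-W)\sigma(x+W)-\int_{-W}^W\cos(b+\vartheta)\sigma(x-b)\,db .
\]
An affine function bounded by $b$ on $\Sigma$ is the restriction of a linear form on $\R^d$ of norm at most $b\sqrt d$. So on $\Sigma$ the right side lies in the closure of $C(1+W)^2\Phi$. Fourier inversion and homogeneity prove the claim. Including uniform limits in the class does not change $\Delta$.

\emph{The networks.} Fix a closed ball $O$ inside $\{\bu\in\Sigma:0<u_1<\dots<u_d\}$. Fix a closed ball $O'$ about the center that lies in the interior of $\Sigma$ and is disjoint from $O$. Let $\chi_0$ be smooth, supported in $O'$, and equal to $u_2-u_3$ near the center.

Put $J=p^2$. Choose $\bo^1,\dots,\bo^J$ so that the balls of radius $h=cJ^{-1/(d-1)}$ about them are disjoint and contained in $O$. Let $\psi$ be a fixed smooth function supported in the unit ball, with $\psi(0)=1$. For $\theta\in\{\pm1\}^J$, define
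\[
\chi_\theta(\bu)=\chi_0(\bu)+\tau\sum_{t=1}^J\frac{\theta_t}{o^t_1}\,\psi\Big(\frac{\bu-\bo^t}h\Big),\qquad
\tau=J^{-\frac12-\frac2{d-1}}\le\frac1p .
\]
The coordinates $o_1^t$ are bounded below. A sum of $J$ disjointly supported translates of $\psi$ with bounded coefficients has Sobolev $H^{d+2}$ norm at most $C\sqrt J$. By Cauchy--Schwarz, its $\|\cdot\|_*$ norm is also at most $C\sqrt J$. Shrinking space by the factor $h$ multiplies $\|\cdot\|_*$ by at most $h^{-2}$. Thus
\[
\|\chi_\theta\|_*\le C(1+\tau h^{-2}\sqrt J)\le C,
\]
and there is a constant $c_0>0$ such that every $c_0\phi_{\chi_\theta}$ lies in the closure of $\Phi$. Let $f^\theta$ be the corresponding network.

\emph{The graph.} There are $J$ blocks. Block $t$ has one node for each point and each line of the affine plane $\mathbb F_p^2$. The points are labeled, so $m=Jp^2=p^4$. Join each point to the $p+1$ lines through it, with weight $1/(2p+2)$. Also join each point $i$ to a private node $i'$ with weight $o^t_1$, and join $i'$ to $d-1$ private leaves with weights $o^t_2,\dots,o^t_d$. Self-loops have weight zero. Since $o_1^t\le1/2$, we have $\kappa\le1$, and $q=p+3$ for large $p$.

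\emph{The outputs.} Let $E_i$ be the event that $\bx_i=\be_1$ and the leaves of $i'$ have features $\be_2,\dots,\be_d$, in order. It has probability $d^{-d}$. On $E_i$ we have $\bz_{i'}=\bo^t$. Otherwise $\bz_{i'}$ has a zero coordinate or is a nontrivial permutation of $\bo^t$. It then lies outside $O$, and also outside the permutation-invariant set $O'$. Hence $o_1^t\chi_\theta(\bz_{i'})=\tau\theta_t1_{E_i}$.

Put $\xi_j=\langle\be_2-\be_3,\bx_j\rangle$ and $Z_t=(2p+2)^{-2}\sum_j\xi_j$, where the sum is over the points of block $t$. By Hoeffding's inequality, except with probability $Cpe^{-cp}$, the average feature on every line through $i$ lies in the region where $\chi_0=u_2-u_3$. Every point other than $i$ lies on exactly one of these lines. Outside the exceptional event, for all $\theta$, the output $f_i^\theta$ therefore equals
\[
\bar f_i^\theta=c_0\,\sigma\Big(\tau\theta_t1_{E_i}+Z_t+\frac{p\,\xi_i}{(2p+2)^2}\Big).
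\]
Both outputs are always bounded by a constant.

Since $\xi_i=0$ on $E_i$, we can write $\bar f_i^\theta=V_i+\theta_tY_i$, where $V_i$ does not depend on $\theta$ and
\[
Y_i=\frac{c_0}2\,1_{E_i}\big(\sigma(Z_t+\tau)-\sigma(Z_t-\tau)\big)\ge0 .
\]
Let $Q_t$ be the sum of the $Y_i$ over the points of block $t$. The loss at $i$ is $1-f_i^\theta$, so
\[
\Delta\ge\frac1m\E\max_\theta\sum_{i\in\Omega}\big(f_i^\theta-\E f_i^\theta\big)
\ge\frac1m\sum_{t=1}^J\E|Q_t-\E Q_t|-Cpe^{-cp}.
\]
As $p\to\infty$, $pZ_t$ converges in law to a nondegenerate centered Gaussian, both unconditionally and given $E_i$. Since $\tau\le1/p$, for large $p$ we have
\[
\PP(Q_t=0)\ge\PP(Z_t\le-\tau)\ge c,\qquad
\E Y_i\ge c_0\tau\,\PP(E_i,\ Z_t\ge\tau)\ge c\tau .
\]
Hence $\E|Q_t-\E Q_t|\ge\PP(Q_t=0)\,\E Q_t\ge c\tau p^2$. It follows that $\Delta\ge c\tau$ for large $p$, and $\tau=m^{-1/4-1/(d-1)}$.
\end{proof}

\section{Specific Examples}
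We take the ReLU and $\alpha_\ell=B=D=R=1$. We first revisit the two filters discussed by \citet{Lv2021}, on $q$-regular graphs with $32\le q\le m$.

{\bf Unnormalized Graph Filters:} For $\bG=\bA+\bI$, we have $\kappa=q+1$, and each row has Euclidean norm $\sqrt{q+3}$. Theorem \ref{upper} gives $\Delta\le Cq^2\varrho(q,m)$. Theorem \ref{lower} with $\zeta=1/q$ gives a matching lower bound, after multiplying the filter by $q$ and using the loss $(q^2-yt)_+$. For $q\le m^{1/4}$, the Rademacher complexity is $O(q^2/\sqrt m)$ and the bound of \citet{Lv2021} is of order $q^{5/2}/\sqrt m$, while the worst-case gap is of order $q^3/\sqrt m$.

{\bf Normalized Graph Filters:} For $\bG=\bD^{-1}\bA+\bI$ on a regular graph, $\kappa=2$. By Theorems \ref{upper} and \ref{lower}, the worst-case gap is of order $\min\{q/\sqrt m,m^{-1/4}\}$ for $q\le\sqrt m$. The Rademacher complexity is $O(m^{-1/2})$.

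Theorem \ref{upper}(a) also gives a spectral bound on irregular graphs. If $\bG$ is nonnegative with largest eigenvalue $\lambda$, then $\|\ba\|_1\le2\lambda^2\sqrt{n/m}$ and $\|\ba\|_2\le2\lambda^2\sqrt n/m$. Hence
\[
\Delta\le C\lambda^2\sqrt{n/m}\;m^{-1/4}.
\]
The filter $\bD^{-1/2}\bA\bD^{-1/2}$ of \citet{Kipf2017} has $\lambda=1$ on every graph, and equals $\bA/q$ on the graphs of Theorem \ref{lower}. Over all graphs with $n\le11m$, its worst-case gap is therefore of order exactly $m^{-1/4}$.

\section{Conclusions and Future Work}
With random node features, the Rademacher complexity of a one-hidden-layer GCN does not give its generalization rate. The best rate that is free of degree, width and dimension is $m^{-1/4}$. For mean aggregation on $q$-regular graphs, the worst-case rate is $\min\{qm^{-1/2},m^{-1/4},q^{-1/2}\}$.

Our lower bounds use graphs with many communities, and do not determine the rate on expanders or Erd\H os--R\'enyi graphs. Theorem \ref{iid} uses unequal edge weights and growing width, so the rate for i.i.d.\ features with mean aggregation remains open. It would also be useful to extend Theorem \ref{upper}(a) to deeper networks, and to decide whether the spectral bound of Section 5 holds for signed filters.

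\end{document}
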